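# The Complexity of Learning Branches of Modulo Trees with Unknown Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo tree consists of the binary numbers whose prefixes avoid a set $P$ of residues modulo $p$. We ask for which moduli an infinite branch can be learned from membership and branch queries when $p$ is not revealed. For trees of size $n=\log p+|P|$ whose modulus has at most $k\ge2$ distinct prime factors, the optimal number of queries is $n^{\Theta(\min(k,\log n))}$. In general it is therefore $n^{\Theta(\log n)}$, which refutes a polynomial bound stated by Ott and Stephan. We then characterize the sets of moduli for which short queries suffice. In particular, prime moduli admit queries of polynomial total length if and only if a weak form of Artin's primitive root conjecture fails. Using recent work on that conjecture, we show that trying all moduli is optimal up to logarithmic factors. For a single random forbidden residue and suitable primes, the best learner with budget $t$ fails with probability $\Theta(1/\log t)$.

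## 1 Introduction

Kummer and Ott [10] introduced branch learning as a model for learning to win closed games, and Ott and Stephan [13] gave a complexity-theoretic version based on queries. Among their examples are the *modulo trees* $T_{p,P}$, which have descriptions of size polynomial in $n=\log p+|P|$ although their automata may have about $p$ states.

According to [13], a branch can be learned efficiently if the learner is given $p$, a multiple of $p$, or more than $|P|$ minimal nonmembers. Without such help, short membership queries do not suffice. For membership and branch queries together, [13] states a polynomial bound on the number of queries and no bound on their length. These statements appear there without proofs, and we know of no later work on modulo trees.

We ask *which arithmetic properties of an unknown modulus make learning hard*. There turn out to be two.

The first is the number of prime factors. With at most $k\ge2$ distinct prime factors, $n^{\Theta(\min(k,\log n))}$ queries are necessary and sufficient (Theorems 4 and 8). The lower bound persists when a multiple of $p$ is known. Thus Theorems 11 and 13 of [13], and the remark on multiples, are false as stated. We recover polynomial bounds when $k$ is bounded. The result for known $p$ is not affected.

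The second is the multiplicative order of 2, which governs the length of the queries. We characterize the sets of moduli for which short queries suffice (Theorem 13). For primes, a superpolynomial lower bound is *equivalent* to a weak form of Artin's conjecture (Corollary 14). Hooley [8] proved Artin's conjecture under the extended Riemann hypothesis, and a recent preprint [12] proves its infinitude assertion unconditionally. The primes of [12] give an almost tight time bound of $\Omega(p/\log^4p)$ (Theorem 15).

Finally we treat a prime modulus with one forbidden residue, the setting of the membership query lower bound [13, Theorem 12]. A sieve over binary necklaces extends superpolynomial hardness to branch queries. Only Theorem 15 and Corollary 17 rely on [12].

## 2 Learning Branches of Modulo Trees

As in [13], a word $u\in\{0,1\}^*$ also denotes the number with binary expansion $1u$. Appending a digit $b$ turns $u$ into $2u+b$. We write $\log$ for the binary logarithm and $\nu(p)$ for the number of distinct prime factors of $p$.

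**Definition 1.** Let $p\ge2$ and let $P$ be a set of residues modulo $p$, called *holes*. The tree $T_{p,P}$ consists of the words none of whose prefixes, the word itself included, is congruent to a hole. It is a *modulo tree* if it is infinite. Its *size* is $n=\log p+|P|$; in asymptotic bounds we assume $n\ge2$.

If $uv\in T_{p,P}$, $v$ is nonempty and $uv\equiv u\pmod p$, then $uv^\omega$ is an infinite branch.

### 2.1 Query Learning Model

**Definition 2.** A *membership query* $u$ asks whether $u$ is on the tree and costs $|u|+1$. A *branch query* $uv^\omega$ asks whether this word is an infinite branch and costs $|uv|+1$. A learner stops when a branch query is answered "yes". Its *cost* is the total cost of its queries. A randomized learner meets a bound if it stops within that bound with probability at least $2/3$.

Requiring the output to be confirmed adds one query to the model of [13]. Cost is a lower bound for time. Unless we speak of time or of algorithms, learners need not be computable. The next lemma is Adleman's argument [1].

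**Lemma 3.** *If a randomized learner has cost $t$ on a class of trees of size at most $n$, then some deterministic learner has cost $O(n^2t)$ on this class.*

*Proof.* There are $2^{O(n^2)}$ pairs $(p,P)$ of size at most $n$. Make $O(n^2)$ independent runs, each cut off at cost $t$. By a union bound, some choice of the coins works for the whole class. ∎

### 2.2 A Lower Bound on the Number of Queries

We use a password argument in the style of Angluin [2]. The difficulty is to reject many wrong passwords with few holes. We do so by encoding the password in the prime factors of $p$.

**Theorem 4.** *Let $k\ge2$ and let $n$ be large. Every randomized learner for the modulo trees of size at most $n$ with $\nu(p)\le k$ needs $n^{\Omega(\min(k,\log n))}$ queries. This holds even if it is given $n$ and a multiple of $p$ with at most $n$ digits.*

*Proof.* Let $L=\lfloor n^{1/6}\rfloor$ and $j=\min(k-1,\lfloor\log L\rfloor)$. Let $q_{i,a}$, for $1\le i\le j$ and $1\le a\le L$, be the first $jL$ odd primes. Their product $Q$ has $s=O(jL\log L)$ digits. Write $z_{i,a}=Q/q_{i,a}$ with exactly $s$ digits, and define the *blocks of stage $i$* by
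$$B_{i,a}=0\,1^{s+1}\,0\,z_{i,a}.$$
They have length $h=2s+3$. For $b\in\{1,\dots,L\}^j$ let $w_b=B_{1,b_1}\cdots B_{j,b_j}$. Let $F$ be the finite tree of all prefixes of the words $w_b$. An *exit* is a word $uc\notin F$ with $u\in F$ and $c\in\{0,1\}$.

For a password $a\in\{1,\dots,L\}^j$ put
$$p_a=2^{2h+1}\prod_{i=1}^j q_{i,a_i}.$$
Let $P_a$ consist of the residues of all exits other than $w_a0$, and let $T_a=T_{p_a,P_a}$.

The *window* of $u$ is the string of the last $2h$ digits of $0^{2h}1u$. Let $u\in F$. If $|u|\ge h$, the window contains the last complete block of $u$. This block is recognized as the last occurrence of $01^{s+1}0$ followed by at least $s$ digits, and it reveals its stage. If $|u|<h$, there is no such occurrence and the window reveals $u$. In both cases the window determines $|u|$ and which successors of $u$ lie in $F$.

We claim that no word in $F\cup\{w_a0^r:r\ge1\}$ is congruent modulo $p_a$ to an exit $uc\ne w_a0$. For the root this holds because the window of $u$ is not zero. If $u'c'\equiv uc$, then $c'=c$ and $u'$ has the same window as $u$. This excludes $u'c'\in F$, so $u'=w_a0^r$ with $r\ge0$, and $c=0$.

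- If $r>h$, the window ends in $0^h$, which is impossible for $u\in F$.
- If $1\le r\le h$, the window shows a block of stage $j$ followed by more digits, which is also impossible.
- If $r=0$, then $u=w_b$ with $b\neq a$. Choose $i$ with $b_i\ne a_i$. Then $w_a-w_b\equiv 2^{h(j-i)}z_{i,a_i}\not\equiv0\pmod{q_{i,a_i}}$.

The claim follows. Hence $w_a0^\omega$ is a branch of $T_a$, and $T_a$ agrees with $F$ on all words that do not have the prefix $w_a0$.

The residue of an exit $uc$ modulo $p_a$ is determined by $c$, by $|u|$, by the at most three blocks meeting the window of $u$, and by the set of stages $i$ at which $u$ contains the complete block $B_{i,a_i}$. Indeed, every $z_{i',a'}$ other than $z_{i,a_i}$ vanishes modulo $q_{i,a_i}$. Therefore
$$|P_a|\le2(jh+1)L^32^j=O(L^5\log^3L).$$
Since $\log p_a\le3h$, the size of $T_a$ is at most $L^6\le n$. All $p_a$ divide $2^{2h+1}Q$, which has at most $3h$ digits.

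Fix the learner's coins and answer its queries according to $F$. An answer is correct for $T_a$ unless the query has the prefix $w_a0$, and each query has at most one such prefix. So for random $a$ the learner stops within $L^j/2$ queries with probability at most $1/2$. ∎

For $j\ge6$ we may also give the learner a fixed set of $L^6>|P_a|$ words of the form $w_b1$. They are minimal nonmembers of every $T_a$, that is, nonmembers whose predecessor is on the tree. With $j=\lfloor\log L\rfloor$, the same trees thus refute both [13, Theorem 11] and [13, Theorem 13].

### 2.3 A Matching Algorithm

Let $N\ge2$ be an integer bound on the size of $T=T_{p,P}$. Let $W=2^m$ be the least power of two with $W\ge(32N)^2$. Then $m\le13N$, so $m|P|/W<1/8$.

Let $\sigma_i(y)$ be the fraction of words $w$ of length $i$ with $yw\in T$. Call $y$ *rich* if $\sigma_m(y)\ge1/2$.

**Lemma 5.**
1. *Among any $W$ pairwise incongruent nodes of $T$ there is a rich one.*
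2. *If $p\ge W$, then $\sigma_m(y)-\sigma_{m+i}(y)\le i|P|/W$ for all $y$ and $i$.*

*Proof.* Every residue has exactly two preimages under $(y,b)\mapsto2y+b \bmod p$. So if a random word takes each residue with probability at most $1/W$, it still does after a random digit is appended. Each appended digit then leads to a hole with probability at most $|P|/W$.

For (1), start from a random one of the $W$ nodes and append $m$ digits. For (2), start from $yw$ with a random $w$ of length $m$; these words are $W$ consecutive integers. ∎

Breadth-first search needs only one node per residue on each level. The following lemma finds such nodes without knowing $p$. Its proof combines the degree reduction in Smolensky's proof of the Sauer–Shelah lemma [14] with the selection of representatives by linear algebra, as in [5].

**Lemma 6.** *Let $d\ge1$ and let $Z$ be a set of positive integers below $2^{W+1}$. In time polynomial in $|Z|$ and $W^d$ one can compute $Z'\subseteq Z$ with $|Z'|\le(W^4+1)^d$ and the following property. For every $p$ with $\min(\nu(p),m)\le d$, if $Z$ has fewer than $W$ residues modulo $p$, then $Z'$ has the same residues as $Z$.*

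*Proof.* If $|Z|<W$, take $Z'=Z$. Otherwise choose $W$ elements and let $K$ be the product of their positive pairwise differences. Then $\log K\le W^3$, and every $p$ in question divides $K$.

Consider the prime powers dividing $K$ modulo which $Z$ has fewer than $W$ residues. Let $\mathcal F$ be the set of indicator functions $Z\to\mathbb F_2$ of the nonempty classes of $Z$ modulo these prime powers. Thus $|\mathcal F|\le W^4$. Let $V$ be the span of the products of at most $d$ members of $\mathcal F$. By Gaussian elimination, choose a set $Z'$ of $\dim V\le (W^4+1)^d$ points on which no nonzero member of $V$ vanishes identically.

It suffices to show that $V$ contains the indicator of each class of $Z$ modulo $p$. This indicator is a product of $\nu(p)$ members of $\mathcal F$, each constant on the classes modulo $p$. If $\nu(p)\le d$, we are done.

Otherwise $m\le d$. Any $e>d$ of these factors $f_1,\dots,f_e$ take fewer than $W<2^e$ joint values on $Z$. If they miss the value $(\epsilon_1,\dots,\epsilon_e)$, then $\prod_i(f_i+\epsilon_i+1)=0$. This identity expresses $f_1\cdots f_e$ as a sum of shorter products. Repeating the step puts the indicator in $V$.

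To compute $\mathcal F$ without factoring, use factor refinement [4]. In polynomial time it gives pairwise coprime numbers $b>1$ such that $K$ and all $\gcd(K,z-z')$, for $z,z'\in Z$, are products of their powers. Suppose a prime $q$ divides $b$ exactly $e$ times and $q^f\mid K$. Then, on $Z$, congruence modulo $q^f$ coincides with congruence modulo $b^{\lceil f/e\rceil}$. So the powers of the numbers $b$ that divide $K$ give exactly the required partitions. ∎

**Lemma 7.** *There is a deterministic procedure with parameters $N,d$ and running time $N^{O(d)}$ with the following property. If $N$ bounds the size and $d\ge\min(\nu(p),m)$, then either it finds a branch, or $p\ge W$ and it finds a rich node.*

*Proof.* Let $Z_0$ contain only the root. For $i<W$, compute $Z_i'$ by Lemma 6 and let $Z_{i+1}$ consist of the successors of its members that lie on $T$. The union $Y$ of $Z_0,\dots,Z_W$ is closed under prefixes. Ask $uv^\omega$ for all $uv\in Y$ with $v$ nonempty.

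Suppose $Y$ has fewer than $W$ residues. By induction, $Z_i$ then has all residues occurring on level $i$ of $T$. Hence $Z_W$ is nonempty. Two prefixes of any of its members are congruent, so a branch has been found.

Otherwise $p\ge W$, and $Y$ contains a rich node by Lemma 5. Find it by asking all $yw$ with $y\in Y$ and $|w|=m$. ∎

The learner does not know suitable parameters. In stage $\tau=1,2,\dots$ it therefore tries all pairs $(N,d)$ with $N\ge2$ a power of two and $N^d\le2^\tau$. This changes the bounds only polynomially, and wrong guesses do no harm because every output is confirmed.

From a rich node we can continue with a version of the halving algorithm (see [3]).

**Theorem 8.** *A deterministic algorithm learns a branch of every modulo tree with $n^{O(\min(\nu(p),\log n))}$ queries.*

*Proof.* Suppose Lemma 7 has produced a rich node. Call a pair $(p',P')$ a *candidate* if it has size at most $N$, satisfies $p'\ge W$, and agrees with all membership answers so far. There are $2^{O(N^2)}$ candidates. We show how to eliminate a fraction $1/16$ of them, or find a branch, with one membership query.

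If some word lies on a fraction between $1/16$ and $15/16$ of the candidate trees, ask it. Otherwise let $F$ be the tree of words lying on more than $15/16$ of them, and define $\sigma_i^F$ like $\sigma_i$. Each $\sigma^F_i(y)$ differs by less than $1/16$ from the average over the candidates. Lemma 5 gives
$$\sigma_m^F(y)-\sigma_{2m}^F(y)<1/8+2/16=1/4 .$$

If a rich node $y$ of $F$ had no rich descendant at distance $m$, then $\sigma^F_{2m}(y)\le\sigma_m^F(y)/2$, contradicting this inequality. The rich node already found is rich in $F$, since all its descendants at distance $m$ have been asked. Hence $F$ is infinite.

So $F$ contains a word $uv$, with $v$ nonempty, such that $uv\equiv u$ modulo $(2^N)!$. Ask $uv$. If the answer is "yes", then $uv^\omega$ is a branch. If it is "no", most candidates are eliminated.

A query of one of these two kinds can be found by enumerating all words. After $O(N^2)$ rounds the learner has a branch or abandons its parameters. ∎

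## 3 Cost and the Multiplicative Order of 2

By Theorem 8, prime moduli require only polynomially many queries. The last of these may, however, be extremely long. We now determine when this can be avoided.

**Definition 9.** The *index* of $p$ is $\iota(p)=q/\operatorname{ord}_q(2)$, where $q$ is the largest odd divisor of $p$ and $\operatorname{ord}_1(2)=1$.

If $r\mid p$, then $\iota(r)\le\iota(p)$. Indeed, for $q'\mid q$ a residue modulo $q'$ has only $q/q'$ lifts modulo $q$, so $\operatorname{ord}_q(2)\le(q/q')\operatorname{ord}_{q'}(2)$.

### 3.1 Easy Moduli

**Theorem 10.** *There is a randomized algorithm which, given an integer $M\ge1$, learns a branch of $T_{p,P}$ whenever*
$$\iota(p)\ge8|P|\qquad\text{or}\qquad\gcd(p,M)\ge\min\bigl(p,(32|P|)^2\bigr).$$
*Its running time is $N^{O(\min(\nu(p),\log N))}$, where $N=\lceil n+\log M\rceil$.*

*Proof.* We may assume $P\ne\emptyset$. Guess $N$ and $d$ as before and apply Lemma 7. If it finds no branch, then $p\ge W$ and we have a rich node $y$.

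Let $u=yw$ for a random word $w$ of length $m+N$. By Lemma 5, $u\in T$ with probability at least $1/2-2^{-10}$. Modulo any $K\le2^{m+N}$, the word $u$ takes each residue with probability at most $2/K$.

First ask $u0^\omega$. Let $q$ be the odd part of $p$. A word $u0^i$ can be congruent to a hole only if $u\bmod q$ is one of at most $|P|\operatorname{ord}_q(2)$ residues. If $\iota(p)\ge8|P|$, this has probability at most $1/4$.

Next, for each $K\ge2$ in $\{2,\dots,W\}\cup\{M\}$, let $\ell=\lceil\log K\rceil$. Since $K\le2^\ell<2K$, there are one or two words $v$ of length $\ell$ with $uv\equiv u\pmod K$. Ask $uv^\omega$ for one of them.

Such a word describes a closed walk modulo $K$. At most two closed walks of length $\ell$ start at a given residue. By rotation, at most two are at that residue after $i$ steps. So at each step our walk takes any given residue with probability at most $4/K$. With $g=\gcd(p,K)$, the probability that it is ever congruent to a hole modulo $g$ is therefore at most $4\ell|P|/g$.

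Under the second hypothesis we have $\gcd(p,M)\ge(32|P|)^2$, because $p\ge W$. If $\gcd(p,M)>W$, take $K=M$; the probability is then at most $4N^2/W<1/4$. Otherwise take $K=\gcd(p,M)$; then $g=K$ and $\ell\le2\sqrt g$, so it is at most $8|P|/\sqrt g\le1/4$.

Under either hypothesis some query succeeds with probability greater than $1/5$. Five independent choices of $w$ suffice. ∎

The product of the differences of more than $|P|$ minimal nonmembers is a multiple of $p$. So for bounded $\nu(p)$ we recover [13, Theorem 11] with a randomized learner.

If $p$ itself is known, Lemma 6 can be replaced by keeping one node per residue, up to $W$ nodes. With $M=p$ the time is then polynomial, as in [13, Theorem 10]. Now run this algorithm for all guesses $M\ge2$ in parallel, giving $M$ a share of time proportional to $1/(M\log^2M)$. This learns a branch of every modulo tree in time
$$p\cdot n^{O(1)}. \tag{1}$$

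### 3.2 Hard Moduli

Consider a branch query $uv^\omega$ with $v^\omega=b_1b_2\dots$ and $\ell=|v|$. We may assume that $v$ is *aperiodic*, that is, not a proper power. Let $a_i$ be the number with binary expansion $0.b_{i+1}b_{i+2}\dots$. Then $a_0,\dots,a_{\ell-1}$ are distinct fractions with denominator $2^\ell-1$.

Put $\gamma=u+a_0$. From $2a_i=b_{i+1}+a_{i+1}$ we get
$$ub_1\dots b_i=2^i\gamma-a_i .$$
Define the positive integers
$$\Delta=(2^\ell-1)^2\gamma,\qquad \Delta'=\Delta\prod_{0\le i<j<\ell}(2^\ell-1)|a_i-a_j| .$$
For a query of cost $s$ we have $\log\Delta\le2s$ and $\log\Delta'\le s^3$.

Let $r>1$ be odd and coprime to $\Delta$. Let $H$ be the subgroup of $(\mathbb Z/r)^*$ generated by $2^\ell$, and let $D=\varphi(r)/|H|$. From $u$ onwards, the residues modulo $r$ visited by the query form the union of the sets
$$A_i=2^i\gamma H-a_i\qquad(0\le i<\ell). \tag{2}$$

**Lemma 11.** *Suppose in addition that $r$ is prime or coprime to $\Delta'$, and that all prime factors of $r$ exceed $D^4$. Then the query visits at least $\operatorname{ord}_r(2)/4$ residues modulo $r$.*

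*Proof.* Let $e=\operatorname{ord}_r(2)/|H|$, so that $e\le\min(\ell,D)$. We bound $|A_i\cap A_j|$ for $0\le i<j<e$. If $a_i\equiv a_j$, the two sets are equal shifts of different cosets, hence disjoint. Otherwise $a_i-a_j$ is a unit. Expanding in the $D$ Dirichlet characters that are trivial on $H$ gives
$$|A_i\cap A_j|\le\frac1{D^2}\sum_{\chi,\psi}\Bigl|\sum_{y\bmod r}\chi(y+a_i)\psi(y+a_j)\Bigr| .$$

The inner sum factors over the prime powers $q^f$ exactly dividing $r$. Each factor has absolute value at most $\varphi(q^f)$. The characters have order at most $D<q$, so their components at $q$ are defined modulo $q$. If these two components are not both principal, the bound $\sqrt q$ for Jacobi sums [9, Chapter 3] bounds the factor by $q^{f-1}\sqrt q\le2\varphi(q^f)/D^2$.

Hence $|A_i\cap A_j|\le3\varphi(r)/D^2=3|H|/D$. By the Cauchy–Schwarz inequality,
$$\Bigl|\bigcup_{i<e}A_i\Bigr|\ge\frac{(e|H|)^2}{e|H|+3e^2|H|/D}\ge\frac{e|H|}4 .\qquad∎$$

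In the *default run* of a deterministic learner with budget $t$, membership queries are answered "yes" and branch queries "no". The run ends just before the cost would exceed $t$.

**Lemma 12.** *Suppose each branch query of the default run visits at least $p/h$ residues modulo $p$, and $t+\log p+1\le p/(2h)$. Then the learner does not stop within cost $t$ on some modulo tree $T_{p,P}$ with $|P|\le2h\ln t+1$.*

*Proof.* Let $B$ consist of the residues of all prefixes of the membership queries and of the word denoting $p$. Then $|B|\le p/(2h)$, so each branch query visits at least $p/(2h)$ residues outside $B$.

Draw $\lfloor2h\ln t\rfloor+1$ random residues and let $P$ consist of those outside $B$. A given branch query avoids $P$ with probability less than $1/t$. So for some $P$ all default answers are correct. The word denoting $p$, followed by $0^\omega$, is a branch. ∎

We can now show that the two conditions in Theorem 10 are the only reasons for a set of moduli to be easy. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

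**Theorem 13.** *For every set $S$ of moduli the following are equivalent.*

1. *The modulo trees with $p\in S$ have a randomized learner of quasi-polynomial cost.*
2. *There are positive integers $M_n$, with $\log M_n$ quasi-polynomial in $n$, such that $\gcd(p,M_n)\ge\min(p,n)$ for all $p\in S$ with $p\le2^n$ and $\iota(p)<n$.*

*If $\nu$ is bounded on $S$, the equivalence also holds with "polynomial" in both places. Given the $M_n$ as advice, the bound on cost is also achieved for time.*

*Proof.* Assume (2). For $s=2,4,8,\dots$ run the procedure of Theorem 10 with $M=M_{(32s)^2}$ and $N=s+\lceil\log M\rceil$. Take $d=m$, or let $d$ be the bound on $\nu$ if there is one. Once $s$ exceeds the size of the tree, one of the two hypotheses of Theorem 10 holds. The time is as claimed.

Assume (1) and let $n$ be large; for small $n$ take $M_n=(2^n)!$. By Lemma 3, a deterministic learner has cost at most $t$ on all trees of size at most $n^3$ with $p\in S$. Here $t$ is quasi-polynomial, respectively polynomial, in $n$, and we may assume $t\ge n^2$. Put
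$$M_n=\Bigl((t^8)!\,\prod\Delta'\Bigr)^n,$$
where the product ranges over the branch queries of the default run. Then $\log M_n=t^{O(1)}$.

Suppose that $p\in S$, $p\le2^n$, $\iota(p)<n$ and $g=\gcd(p,M_n)<\min(p,n)$. Since $M_n$ is an $n$-th power, $r=p/g>1$ is coprime to $M_n$. In particular all prime factors of $r$ exceed $t^8$.

For each query, $D\le\ell\,\iota(r)\le t^2$. By Lemma 11, the query visits at least $r/(4\iota(r))\ge p/(4n^2)$ residues modulo $r$, and hence at least as many modulo $p$. As $p>t^8$, Lemma 12 applies with $h=4n^2$. It gives a tree of size at most $n+8n^2\ln t+1\le n^3$ on which the learner fails, a contradiction. ∎

Let $A(n)$ be the number of primes $p\le2^n$ with $\iota(p)<n$.

**Corollary 14.** *The modulo trees with prime modulus are learnable at polynomial cost if and only if $A$ is polynomially bounded. All modulo trees are learnable at quasi-polynomial cost if and only if $A$ is quasi-polynomially bounded.*

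*Proof.* For $n\ge2$, condition (2) forces every prime counted by $A(n)$ to divide $M_n$. Conversely, let $M_n$ be the $n$-th power of the product of these primes. Every $p\le2^n$ with $\iota(p)<n$ divides $M_n$, since its prime factors have index at most $\iota(p)$. ∎

If $A(n)>n^{1/\epsilon}$, then some prime $p>n^{1/\epsilon}$ has $\operatorname{ord}_p(2)>p^{1-\epsilon}$. Any superpolynomial lower bound on cost for prime moduli therefore yields infinitely many such primes for every $\epsilon>0$. To our knowledge, even this was not known unconditionally before 2026.

We use the following result. It is established in [12, Section 2], in the proof of the main theorem for the base 2 and the progression $3\bmod8$.

**Fact [12].** *For large $x$ there are $\Omega(x/\log^2x)$ primes $p\in(x,2x)$ with primitive root 2 and $p-1=2RQ$, where $Q>x^{0.9}$ is prime and all prime factors of $R$ exceed $\exp((\ln x)^{0.1})$.*

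It implies that the exhaustive search (1) is almost optimal.

**Theorem 15.** *For large $x$, every randomized learner has cost $\Omega(p/\log^4p)$ on some modulo tree with prime modulus $p\in(x,2x)$ and $O(\log p)$ holes.*

*Proof.* By Lemma 3 it suffices to defeat each deterministic learner with budget $t=\lfloor x/\log^2x\rfloor$, using at most $10\ln x+1$ holes. Consider its default run and the primes of the Fact.

At most $2t/\log x$ of these primes divide one of the numbers $\Delta$. At most $x^{0.1}$ periods $\ell$ exceed $x^{0.9}$. Each has at most one prime factor $Q>x^{0.9}$, and each $Q$ belongs to at most $2x^{0.1}$ primes $p$.

So some prime $p$ of the Fact divides no $\Delta$, and its $Q$ divides no period. For every query, $D=\gcd(\ell,p-1)<2x^{0.1}$. By Lemma 11 each query visits at least $(p-1)/4$ residues. Apply Lemma 12 with $h=5$. ∎

### 3.3 Trees with One Hole

Call a prime $p$ *$t$-rigid* if 2 is a primitive root modulo $p$ and $\gcd(\ell,p-1)\le2$ for all $1\le\ell\le t$. For such primes, a short period of even length $\ell$ can avoid a random hole with probability about $2^{1-\ell}$. There are about $2^\ell/\ell$ periods up to rotation, so the expected number of useful ones grows like a harmonic series. This is the situation of a sieve of dimension one.

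Note that $T_{p,\{z\}}$ is infinite for $z\not\equiv1$, since the two successors of a node are incongruent.

**Theorem 16.** *There is a constant $C$ with the following property. Let $t\ge C$, and let $S$ be a set of at least $t^4$ primes in $[t^C,2^{\sqrt t}]$, all $t$-rigid. Choose $p\in S$ and then a residue $z\not\equiv1$ uniformly. The least probability, over all learners, of not stopping on $T_{p,\{z\}}$ within cost $t$ is $\Theta(1/\log t)$.*

The proof uses two standard tools [9, Chapters 11 and 6]. Let $\chi$ be the Legendre symbol modulo $p$.

*Weil's bound* implies that, for $s$ distinct residues $a_i$ and random $z$, the symbols $\chi(z+a_i)$ show any given sign pattern with probability $2^{-s}+O(s/\sqrt p)$.

For the *fundamental lemma of the sieve*, let events $E_\pi$ be indexed by some primes $\pi\le Y$. Let numbers $0\le g(\pi)<1$ satisfy
$$\prod_{y\le\pi<y'}(1-g(\pi))^{-1}\le K\,\frac{\ln y'}{\ln y}\qquad(2\le y<y').$$
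Put $\Pi=\prod_\pi(1-g(\pi))$. Then there is $\kappa=\kappa(K)$ such that the probability that no event occurs lies between $\Pi/2-\rho$ and $3\Pi/2+\rho$. Here
$$\rho=\sum_e\Bigl|\Pr\Bigl[\bigcap_{\pi\mid e}E_\pi\Bigr]-\prod_{\pi\mid e}g(\pi)\Bigr|,$$
summed over the squarefree products $e\le Y^\kappa$ of the indices.

*Proof of Theorem 16.* Consider a query with aperiodic $v$ of length $\ell\le t$. Assume $p\nmid\Delta$ and $z\not\equiv-a_i$ for all $i$. If $\ell$ is odd, $H$ is the full unit group, and by (2) the query visits $z$. If $\ell$ is even, $H$ is the group of squares. Since $\chi(2)=-1$, the sets (2) avoid $z$ exactly when
$$\chi(z+a_i)=-(-1)^i\chi(\gamma)\qquad(0\le i<\ell). \tag{3}$$
Let $E_v$ be the event that the symbols $\chi(z+a_i)$ alternate between $1$ and $-1$. It depends only on the *necklace* of $v$, its class under rotation.

*Claim.* Fix $p\in S$ and $2\le\lambda\le\lceil2\log t\rceil$. With probability $\Theta(1/\lambda)$, no $E_v$ with aperiodic $v$ of even length at most $\lambda$ occurs.

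There are $2^\ell/\ell-O(2^{\ell/2})$ aperiodic necklaces of length $\ell$, and at most $2^\ell/\ell$. By Chebyshev's estimates we can label those of even length $\ell$ with distinct primes $\pi\in(4^{\ell-1},4^\ell]$. Put $g(\pi)=2^{1-\ell}$. The necklaces of length $\ell$ then have total weight $2/\ell+O(2^{-\ell/2})$, and $\sum g(\pi)^2$ is bounded. Summing over even $\ell$ gives the sieve hypothesis with an absolute constant $K$, and $\Pi=\Theta(1/\lambda)$.

The fractions $a_i$ of all these necklaces are distinct and have denominators below $2^\lambda$. As $4^\lambda<p$, they remain distinct modulo $p$. A set of necklaces of total length $s$ has label product $e\ge2^s$, and its joint event consists of at most $2^{s/2}$ sign patterns. By Weil's bound, its term in $\rho$ is $O(e/\sqrt p)$. With $Y=4^\lambda\le4t^4$ we get $\rho=O(Y^{2\kappa}/\sqrt p)=O(1/t)$ if $C$ is large. This proves the claim.

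*Lower bound.* Fix the learner's coins, consider its default run, and let $\lambda=\lceil2\log t\rceil$. Each of the following has probability $O(1/t)$.

- The prime $p$ divides some $\Delta'$. At most $t^3$ primes do so.
- The hole $z$ is congruent to a prefix of a membership query, or to some $-a_i$ of a branch query. This concerns at most $t$ residues.
- The prime $p$ divides no $\Delta'$, and $E_v$ occurs for a queried period of even length greater than $\lambda$. For each such period, the first $\lambda$ symbols alternate with probability $O(1/t^2)$.

By the claim, with probability $\Omega(1/\log t)$ none of these happens and no shorter $E_v$ occurs. Then all default answers are correct, and the learner has not stopped.

*Upper bound.* Let $\lambda=\lfloor\frac14\log t\rfloor$. For each aperiodic $v$ of even length at most $\lambda$, ask $uv^\omega$ for $\lceil\log t\rceil$ independent random words $u$ of length $\lceil\sqrt t\rceil+2$. The cost is $O(t^{3/4}\log t)\le t$.

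With probability $1-O(1/\log t)$ some $E_v$ occurs. A random $u$ takes each residue with probability at most $5/(4p)$, so $\chi(u+a_0)=-\chi(z+a_0)$ holds with probability at least $1/3$. Hence some query satisfies (3), except with probability at most $t^{-1/2}$. The words $u$ are independent of $z$, so their prefixes meet $z$ with probability $O(t/p)$. Outside these exceptions the learner finds a branch. ∎

**Corollary 17.** *For large $x$, every randomized learner for the modulo trees with one hole and prime modulus $p<2x$ has worst-case cost $\exp(\Omega((\log x)^{0.1}))$. Under the Riemann hypothesis for Dedekind zeta functions, the cost is $x^{\Omega(1)}$.*

*Proof.* By Lemma 3 it suffices to treat deterministic learners, and for these any positive failure probability gives a worst-case bound. For the first assertion, apply Theorem 16 to the primes of the Fact with $t=\lfloor\exp((\ln x)^{0.1})\rfloor$.

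For the second we use a sieve result from [6, 7], in the form recorded in [11, Section 3.1]. For some $\delta>0$ there are $\Omega(x/\log^2x)$ primes $p\le x$ with $\chi(2)=-1$ such that $(p-1)/2$ is prime or a product of two primes with $x^{1/4}<q_1<x^{1/2-\delta}<q_2$.

If 2 is not a primitive root of such a $p$, then either $\operatorname{ord}_p(2)\le2x^{1/2-\delta}$, or $q_1$ divides $(p-1)/\operatorname{ord}_p(2)$. The first case covers $O(x^{1-2\delta})$ primes, since $2^i-1$ has at most $i$ prime factors. Under the hypothesis, Hooley [8] bounds the second case by $O(x/q_1^2+\sqrt x\log x)$ primes for each $q_1$. The total is $o(x/\log^2x)$.

The remaining primes above $\sqrt x$ are $x^{1/4}$-rigid. Apply Theorem 16 with $t$ a sufficiently small power of $x$. ∎

Proofs of the Riemann hypothesis for Dedekind zeta functions have recently been announced; see [15].
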